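# Team Games on the Gaussian Broadcast Channel with Feedback: The High-Power Capacity Region with Many Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian broadcast channel with noiseless feedback, independent noises and private messages as a team game. The receivers have finitely many possible gains, their number is unrestricted, and rates are totalled over receivers of equal gain. For fixed gains we determine the resulting capacity region up to an error that vanishes as the power $P$ grows. The largest total rate is $\frac12\log(e\bar\gamma P\log P)+o(1)$ nats, where $\bar\gamma$ is the rate-weighted mean gain. For equal gains this exceeds the best linear feedback rate by half a nat, and our bounds differ by at most a quarter of a nat at every power.

For all gains and powers we determine the region within a factor of four, in discrete and in continuous time. It follows that feedback can enlarge the continuous-time region by an arbitrarily large factor. The codes require extremely many receivers.

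**Index Terms.** Team Games, Decentralized Information, Broadcast Channel, Feedback Capacity, Reverse Hypercontractivity.

## I. Introduction

We derive necessary conditions and sufficient conditions for a transmitter with feedback to convey independent messages to many receivers with separate noisy observations. The two sets of conditions meet at high power.

Charalambous and Ahmed [1, Sec. V-A] treat the continuous-time Gaussian broadcast channel with feedback as a team game. Their encoder is given and is linear in the messages, and only the receivers are optimized. Here the transmitter is a member of the team, and its strategy is arbitrary. Its actions create the information of all the other members, and the value of the team is a feedback capacity.

Ozarow and Leung [2] showed that feedback enlarges the capacity region of this channel. Their linear code was extended and improved in [3]–[5]. For equal gains, the code of [5] has the largest sum rate among linear feedback codes [6]. Nonlinear codes in which the transmitter forwards descriptions of past outputs appear in [8]–[10], and the continuous-time channel is studied in [11].

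At high power, full cooperation of the receivers gives an asymptotically tight sum-rate bound for two receivers [7], and for any fixed number of receivers of equal gain [5]. This bound and the outer bounds of [2], [3] diverge as receivers are added. They therefore leave open what feedback is worth to a large team.

We let the number of receivers be unrestricted at each power $P$, and establish three results. Logarithms are natural, and $\mathsf C(x)=\frac12\log(1+x)$.

**(a)** Fix gains $\gamma_1<\dots<\gamma_L$, and let the receivers of gain $\gamma_l$ carry a fraction $w_l$ of the total rate. As $P\to\infty$, the largest total rate is

$$\frac12\log\Big(eP\log P\sum_l w_l\gamma_l\Big)+O\Big(\frac{\log\log P}{\log P}\Big),$$

uniformly in $w$ (Theorem 4).

**(b)** For equal gains, the sum capacity is determined within $1/4$ nat at every power (Theorem 5).

**(c)** For all gains and powers, the region is determined within a factor of four. In continuous time, the factor by which feedback enlarges it is unbounded over the choices of gains (Theorem 6).

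We do not determine the exact capacity at a fixed finite power.

The converse uses Borell's inequality [12]. Liu and Özgür [13] used that inequality for the relay channel, and a related transport argument is in [14]. Auxiliary receivers are developed in [15]. The codes use random binning [16], block transmission of output descriptions as in [8]–[10], and thin superposition layers with threshold tests as in [17]. They also combine erasure decoding [18] with the selection of a favoured user [19]; here the selection is by the realized noise.

Section II formulates the game. Section III shows that a large population can acquire nested side information at no cost in rate. Section IV proves the necessary and the sufficient conditions, and Section V deduces (a)–(c). Section VI lists open questions.

## II. Broadcast Team Games with Feedback

### A. Channel and Information Structures

Fix $P>0$ and gains $0<\gamma_1<\dots<\gamma_L$. A *population* consists of receivers $i=1,\dots,N$ with gains $g_i\in\{\gamma_1,\dots,\gamma_L\}$. Receiver $i$ has *type* $l$ if $g_i=\gamma_l$. It observes

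$$Y^i_t=X_t+g_i^{-1/2}Z^i_t,\qquad t=1,\dots,n, \tag{1}$$

where the $Z^i_t$ are independent standard normal variables. It wants a message $\theta^i$, uniform on a set of size $K_i$. The messages are independent of each other and of the noise.

The input $X_t$ is a measurable function of the messages, private randomness, and all outputs before time $t$. It satisfies $\sum_tX_t^2\le nP$ almost surely. Our converses use only the expectation of this constraint. Receiver $i$ decides from $Y^i=(Y^i_1,\dots,Y^i_n)$ alone.

The continuous-time model is

$$y^i(t)=\int_0^tu(r)\,dr+g_i^{-1/2}B^i(t),\qquad \int_0^Tu(t)^2dt\le PT. \tag{2}$$

Here $(B^1,\dots,B^N)$ is a standard Brownian motion for a filtration whose initial $\sigma$-algebra contains the messages. The input $u$ is progressively measurable, and is a nonanticipative function of the messages, private randomness and the outputs.

### B. Pay-off and Capacity Region

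Rates $(r_1,\dots,r_N)$ are *achievable* for a population if there are codes with $\liminf n^{-1}\log K_i\ge r_i$ whose error probability tends to zero. Their *type totals* are

$$R_l=\sum_{i:\,g_i=\gamma_l}r_i .$$

**Problem 1.** Determine the closure $\mathcal C(P)\subset\mathbb R_+^L$ of the set of type totals of achievable rates, over all finite populations. Determine also the corresponding region $\mathcal C^c(P)$ for (2), in nats per unit time.

**Lemma 1.** *For any strategy of length $n$, the type totals of the numbers $n^{-1}I(\theta^i;Y^i)$ belong to $\mathcal C(P)$.*

*Proof.* Independent repetitions of the strategy form a memoryless channel with inputs $(\theta^i)$ and outputs $(Y^i)$. Each repetition obeys the power constraint. Draw an independent random codebook for each $i$, with uniform letters. Averaged over the other codebooks, receiver $i$ sees a memoryless single-user channel with mutual information $I(\theta^i;Y^i)$. The channel coding theorem and a union bound complete the proof. ∎

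**Remark 1.** Suppose receiver $i$ announces a distribution $\pi^i$ for its message, and the team is paid $\sum_i\lambda(g_i)\,\mathbb E\log(K_i\pi^i(\theta^i))$ with weights $\lambda\ge0$. The best announcements are the posteriors, which give $\sum_i\lambda(g_i)I(\theta^i;Y^i)$. By Lemma 1 and Fano's inequality, the supremum of this pay-off per channel use is the support function of $\mathcal C(P)$.

## III. Nested Side Information

In the *nested model*, receiver $i$ is also given $\theta^1,\dots,\theta^{i-1}$ and a finite-valued seed $\omega$. The seed is known to the transmitter and is independent of the messages and the noise. The receivers may be ordered in any way. Let $\mathcal C^{\rm nest}(P)$ be the resulting region of type totals.

**Theorem 1.** $\mathcal C^{\rm nest}(P)=\mathcal C(P)$.

*Proof.* The inclusion $\mathcal C\subset\mathcal C^{\rm nest}$ is clear. Conversely, take nested codes for $N$ receivers, with length $n$ and error probability $\epsilon_n\to0$. We replace receiver $i$ by a large *pool* of receivers of gain $g_i$. Each member has its own message, uniform on $K_i$ values, and has no side information.

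*Recruitment.* The transmitter draws $\omega$ and treats the pools in order. Suppose $\theta^1,\dots,\theta^{i-1}$ have been defined. Label the possible values of $(\omega,\theta^1,\dots,\theta^{i-1})$ by distinct members of a set of $K\ge2$ equally spaced unit vectors $e_q\in\mathbb R^2$. The transmitter sends the true vector, multiplied by $\sqrt P$, in two channel uses.

A member of pool $i$ that observes $y\in\mathbb R^2$ *volunteers* if $\max_q\langle y,e_q\rangle\ge\tau$. It then adopts the maximizing label. With $\bar\Phi$ denoting the normal tail, the true label passes the threshold with probability

$$p=\bar\Phi\big(\sqrt{g_i}(\tau-\sqrt P)\big).$$

Some false label passes with probability at most

$$K\bar\Phi\big(\sqrt{g_i}(\tau-\sqrt P\cos(2\pi/K))\big),$$

which is at most $p/2$ when $\tau$ is large. Fix such a $\tau$. A member then volunteers with probability at most $3p/2$, and volunteers with the correct label with probability at least $p/2$.

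Give the pool $\lceil n/p\rceil$ members. The expected number of volunteers is at most $3n$. A correct volunteer exists with probability at least $1-e^{-n/2}$. Using feedback, the transmitter recruits the first correct volunteer, or the first member if there is none. It defines $\theta^i$ to be that member's message.

*Transmission.* The selection in a pool does not depend on the messages of that pool. Hence $(\omega,\theta^1,\dots,\theta^N)$ has the law required by the nested code, and is independent of all later noise. The transmitter runs that code using the feedback of the recruits. Every volunteer in pool $i$ applies decoder $i$ with its adopted label, and takes the result as a guess of its own message.

*Information.* For a member $j$ of pool $i$, let $a_j$ be the probability that it makes a guess, and $b_j$ the probability that it makes a correct guess. Then

$$\sum_ja_j\le3n,\qquad \sum_jb_j\ge1-\epsilon_n-e^{-n/2}.$$

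Apply the inequality $D(\mu\|\nu)\ge\int\log f\,d\mu+1-\int f\,d\nu$ to the joint law $\mu$ of the member's message and output, and the product $\nu$ of their marginals. Take $f=1+K_i/n$ when the output produces a guess equal to the message, and $f=1$ otherwise. This shows that the member's mutual information is at least $b_j\log(1+K_i/n)-a_j/n$.

The total for the pool is therefore at least

$$(1-\epsilon_n-e^{-n/2})\log(1+K_i/n)-3.$$

The strategy has length $n+2N$ and obeys the power constraint. Apply Lemma 1 and let $n\to\infty$. ∎

## IV. Conditions of Achievability

### A. Necessary Conditions

We use the following case of Borell's reverse hypercontractive inequality [12]. Let $G,G'$ be independent standard normal variables, let $0<\rho<1$, and put $q=1-\rho^2$. For a measurable $\phi>0$ bounded away from zero and infinity, define $T_\rho\phi(z)=\mathbb E\phi(\rho z+\sqrt q\,G')$. Then

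$$\log\mathbb E\,\phi(G)^q\le q\,\mathbb E\log T_\rho\phi(G). \tag{3}$$

**Lemma 2.** *Let $\Xi$ be a random element of a standard Borel space. Let $(\theta,U,X)$ be a measurable function of $\Xi$, with $\theta$ finite-valued and $X$ real. Let $Z$ be standard normal, possibly dependent on $\Xi$. Let $G$ be standard normal and independent of $(\Xi,Z)$. Then, for $0<\rho<1$,*

$$I(\theta;U,X+Z)\le I(\theta;U,X+\rho G)+\frac{I(Z;\Xi)}{1-\rho^2}. \tag{4}$$

*Proof.* Let $f(\cdot|u,y)$ be the posterior of $\theta$ given $U=u$ and $X+Z=y$, mixed with weight $\epsilon>0$ with the uniform distribution. Put $q=1-\rho^2$ and

$$\bar f(\cdot|u,y)=\mathbb Ef(\cdot|u,y+\sqrt q\,G').$$

This is again a probability distribution in its first argument.

Condition on $\Xi$ and put $\phi(z)=f(\theta|U,X+z)$. The variational formula for relative entropy and (3) give

$$q\,\mathbb E[\log\phi(Z)\,|\,\Xi]\le D(\mathbb P_{Z|\Xi}\|\mathbb P_Z)+q\,\mathbb E[\log\bar f(\theta|U,X+\rho G)\,|\,\Xi].$$

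Take expectations and divide by $q$. The left side is at least $\log(1-\epsilon)-H(\theta|U,X+Z)$. By Gibbs' inequality, the last term is at most $-H(\theta|U,X+\rho G)$. Let $\epsilon\to0$. ∎

**Theorem 2 (Necessary conditions).** *For every $s>0$, every $R\in\mathcal C(P)$ satisfies*

$$\sum_l\Big(1-\frac{\gamma_l}s\Big)_+R_l\le\mathsf C(sP). \tag{5}$$

*Every $R\in\mathcal C^c(P)$ satisfies (5) with $sP/2$ on the right.*

*Proof.* We first prove

$$\sum_i(1-g_i/s)_+\,I(\theta^i;Y^i)\le n\,\mathsf C\Big(\frac sn\sum_t\mathbb EX_t^2\Big). \tag{6}$$

Write $Z_t=(Z_t^i)_i$ and $\theta=(\theta^i)_i$. Put $S_t=(\theta,X_{1:t+1},Z_{1:t})$, with $X_{n+1}=0$. The only causality property we use is that $Z_t$ is independent of $S_{t-1}$.

Introduce an auxiliary output $V_t=X_t+s^{-1/2}G_t$, where the $G_t$ are standard normal and independent of each other and of the whole system. This output is not fed back. Put $V=V_{1:n}$ and $\Xi_t=(S_{t-1},V_{t+1:n})$.

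For a receiver with $g_i<s$, apply Lemma 2 with

$$\Xi=\Xi_t,\quad U=(Y^i_{1:t-1},V_{t+1:n}),\quad X=\sqrt{g_i}X_t,\quad Z=Z^i_t,\quad G=G_t,\quad \rho^2=g_i/s.$$

It gives

$$I(\theta^i;Y^i_{1:t},V_{t+1:n})\le I(\theta^i;Y^i_{1:t-1},V_{t:n})+\frac{I(Z^i_t;\Xi_t)}{1-g_i/s}.$$

Summing over $t$ yields

$$(1-g_i/s)\,I(\theta^i;Y^i)\le I(\theta^i;V)+\sum_tI(Z^i_t;\Xi_t). \tag{7}$$

The messages are independent, so $\sum_iI(\theta^i;V)\le I(S_0;V)$. The coordinates of $Z_t$ are independent, so

$$\sum_iI(Z^i_t;\Xi_t)\le I(Z_t;\Xi_t)=I(Z_t;V_{t+1:n}|S_{t-1})\le I(S_t;V|S_{t-1}).$$

By the chain rule, the right sides of (7) sum to at most $I(S_n;V)=I(X_{1:n};V)$. The Gaussian maximum entropy bound gives (6), and Fano's inequality gives (5).

In continuous time, approximate $u$ in $L^2(dt\times d\mathbb P)$ by adapted step processes $u_n$ on uniform grids whose mesh tends to zero. Drive (2) by $u_n$ and the same Brownian motions. The normalized increments have the form (1) and the required causality property. Hence (6) bounds the weighted information in the sampled outputs by $\frac s2\mathbb E\int u_n^2dt$.

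The linear interpolations of these samples converge to $y^i$ uniformly, in probability. Mutual information is lower semicontinuous under weak convergence, so

$$\sum_i(1-g_i/s)_+I(\theta^i;y^i)\le sPT/2 .$$

Fano's inequality completes the proof. ∎

### B. Sufficient Conditions

For $s>\gamma_L$ define

$$k_l=\mathsf C(sP)+\frac{(s-\gamma_l)P}{2(1+sP)},\qquad h_l=\frac{(s-\gamma_l)^2P}{2\gamma_l(1+sP)}. \tag{8}$$

**Theorem 3 (Sufficient conditions).** *Let $s>\gamma_L$, and let $\alpha$ be a probability vector with positive entries. Then $R\in\mathcal C(P)$ whenever*

$$R_l>\alpha_l\big(k_l+h_l-\mathsf C(\gamma_1P)\big)\ \text{ for all }l,\qquad \sum_lR_l<\sum_l\alpha_lk_l. \tag{9}$$

The code sends a packet at a rate above single-user capacity. A few receivers with favourable noise can nevertheless decode parts of it. The next packet describes their findings, with each description added to the message of the receiver that produced it. That receiver subtracts its description and obtains its message. Receivers that already know the message subtract it and obtain the description.

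Lemma 3 carries out this recursion, and Lemma 4 constructs the descriptions.

**Definition 1.** A *description scheme* of length $n$ consists of the following.

1. An index $Q$, uniform on a finite set $\mathcal Q$, and codewords $x(q)\in\mathbb R^n$ with $|x(q)|^2\le nP$.
2. A set $\mathcal A\subset\{1,\dots,d\}$ of *helpers*, each with a type. Helper $a$ has an output $Y_a$ of channel (1) with input $x(Q)$. There is also a reference output $Y_0$ of gain $\gamma_1$. All noises are independent.
3. Finite-valued descriptions $D_1,\dots,D_d$ that together determine $Q$. For $a\in\mathcal A$, $D_a$ is a function of $(Y_a,D_{<a})$. For $a\notin\mathcal A$, it is a function of $Q$.

The *cost* of description $a$ is $H(D_a|D_{<a},Y_0)$.

**Lemma 3.** *Suppose each $\eta_a$ exceeds the cost of description $a$, and $\sum_a\eta_a<\log|\mathcal Q|$. Let $nR_l$ be the sum of $\eta_a$ over the helpers of type $l$. Then $R\in\mathcal C(P)$.*

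*Proof.* By Theorem 1 we may work in the nested model. We use $B$ blocks, each consisting of $J$ repetitions of the scheme. Boldface denotes a vector of $J$ repetitions.

*Binning.* Let $\Gamma_a$ be a cyclic group of order $\lceil e^{J\eta_a}\rceil$. Let $Y$ be an output of any type, with noise independent of $(Q,D_{\le a})$. Since $Y_0$ is stochastically degraded with respect to $Y$,

$$H(D_a|D_{<a},Y)\le H(D_a|D_{<a},Y_0)<\eta_a.$$

A finite-valued memoryless source can be recovered from side information and a random bin index whose rate exceeds the conditional entropy [16]. Hence there are maps $\varphi_a$ into $\Gamma_a$ such that $\mathbf D_a$ can be recovered from $(\varphi_a(\mathbf D_a),\mathbf D_{<a},\mathbf Y)$, with error probability tending to zero as $J\to\infty$. The same maps serve all $L$ types.

*Receivers.* For each block $b\le B$ and each $a\in\mathcal A$, create a receiver $(b,a)$ of the type of $a$. Its message $\theta_{b,a}$ is uniform on $\Gamma_a$. Put $\theta_{b,a}=0$ for $a\notin\mathcal A$. Order the receivers so that $(b,a)$ knows $\theta_{b',a'}$ whenever $b'>b$, or $b'=b$ and $a'<a$.

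*Encoding.* Give $\mathcal Q^J$ an abelian group structure. For large $J$ there is an injection $\iota:\prod_a\Gamma_a\to\mathcal Q^J$. The seed consists of independent uniform elements $\omega_1,\dots,\omega_{B+1}$ of $\mathcal Q^J$. Put $\mathbf Q_1=\omega_1$.

In block $b$ the transmitter sends the codewords of $\mathbf Q_b$. From the feedback of the receivers $(b,a)$ it computes all descriptions $\mathbf D_{b,a}$, and sets

$$\mathbf Q_{b+1}=\omega_{b+1}+\iota\Big(\big(\varphi_a(\mathbf D_{b,a})+\theta_{b,a}\big)_{a\le d}\Big). \tag{10}$$

Each $\mathbf Q_b$ is uniform and independent of the noise in block $b$. Every block therefore has the law assumed in the binning step. Finally, $\mathbf Q_{B+1}$ is sent to everyone by an ordinary code for gain $\gamma_1$. This takes $O(J)$ channel uses, with a constant independent of $B$.

*Decoding.* Receiver $(b,a)$ works backwards from $\mathbf Q_{B+1}$. Suppose it knows $\mathbf Q_{b'+1}$ for some $b'>b$. It knows all messages of block $b'$, so (10) gives it all bin indices of that block. Using its own output in block $b'$, it recovers $\mathbf D_{b',1},\dots,\mathbf D_{b',d}$ in order, and hence $\mathbf Q_{b'}$.

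After reaching $\mathbf Q_{b+1}$, it recovers $\mathbf D_{b,a'}$ for $a'<a$ in the same way. These descriptions do not involve its own noise in block $b$. It then computes $\mathbf D_{b,a}$ from its output, and obtains $\theta_{b,a}$ from (10).

The number of decoding steps is independent of $J$, so the error probability tends to zero. Type $l$ receives at least $BJnR_l$ nats in $BJn+O(J)$ channel uses. Let $J\to\infty$ and then $B\to\infty$. ∎

We now divide the power into $M$ layers. Put $v=P/(M+1)$ and $V_m=(M-m+1)v$ for $1\le m\le M$. Assign a type to each layer, and write $\gamma$ for the gain assigned to layer $m$. Define

$$\hat k_m=\frac v2\Big[\frac s{1+sV_m}+\frac{s-\gamma}{(1+sV_m)^2}\Big],\qquad \hat h_m=\frac{v(s-\gamma)^2}{2\gamma(1+sV_m)^2},\qquad \hat c_m=\frac v{2(V_m+1/\gamma_1)}. \tag{11}$$

Since $s>\gamma_L$, we have $\hat k_m>\hat c_m$.

**Lemma 4.** *For fixed $M$ there are description schemes of length $n\to\infty$ with the following properties.*

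1. $\log|\mathcal Q|=n\sum_m\hat k_m-o(n)$.
2. *The helpers are divided among the layers. Those of layer $m$ have its type, and their total cost is at most $n(\hat k_m+\hat h_m-\hat c_m)+o(n)$.*
3. *The remaining descriptions have total cost $o(n)$.*

*Proof.* Put $\beta_m=(s-\gamma)/(\gamma(1+sV_m))$. Direct calculation gives

$$\hat h_m=\frac{\gamma\beta_m^2v}2,\qquad \hat k_m+\hat h_m=\frac{(1+\beta_m)^2v}{2(V_m+1/\gamma)}. \tag{12}$$

*Codebook.* Let $Q=(Q_1,\dots,Q_M)$ have independent uniform components, with $Q_m$ taking $\lfloor\exp(n\hat k_m-n^{4/5})\rfloor$ values. For each value $q$ of $Q_m$, draw an independent uniform vector $c_m(q)\in\{-1,1\}^n$. Set

$$x(Q)=\sqrt v\sum_mc_m(Q_m)$$

if this vector has energy at most $nP$, and set $x(Q)=0$ otherwise. Since $Mv<P$, the second case has probability tending to zero. We may therefore ignore it when showing that events have probability tending to one.

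*Descriptions.* For an output $Y$, define the score of index $q$ in layer $m$ by

$$\sigma_m(q)=\Big\langle c_m(q),\;Y-\sqrt v\sum_{m'<m}c_{m'}(Q_{m'})\Big\rangle .$$

Layer $m$ has $\nu_m=\lceil\exp(n\hat h_m+n^{3/4})\rceil$ helpers, taken in order. A helper reports the least $q$ with

$$\sigma_m(q)\ge n(1+\beta_m)\sqrt v. \tag{13}$$

It reports a blank if there is no such $q$, or if an earlier helper of the layer has reported an index. These reports are followed by the description $Q_m$, and then by layer $m+1$. Thus $Q_{<m}$ is among the descriptions preceding layer $m$, as Definition 1 requires.

*Scores.* Consider an output of gain $g$, and average over the codebook. For $q\ne Q_m$, the score is a sum of $n(M-m+1)$ independent signs of size $\sqrt v$ and an independent normal variable of variance $n/g$. Hence, for $\tau>0$,

$$\mathbb P\{\sigma_m(q)\ge n\tau\}\le\exp\Big(-\frac{n\tau^2}{2(V_m+1/g)}\Big). \tag{14}$$

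The score of the true index is

$$\sigma_m(Q_m)=n\sqrt v+\xi_m+g^{-1/2}\langle c_m(Q_m),Z\rangle, \tag{15}$$

where $Z$ is the noise of that output. The interference term $\xi_m$ is common to all outputs and has mean zero and variance $O(n)$.

By (12) and (14), the expected number of pairs of a helper and a false index satisfying (13) is at most $2\exp(n^{3/4}-n^{4/5})$. This tends to zero.

With probability tending to one, $|\xi_m|\le n^{2/3}$. Condition on $Q$ and a codebook for which this holds. By (12) and (15), the helpers find that $Q_m$ satisfies (13) independently, each with probability at least $\exp(-n\hat h_m-O(n^{2/3}))$. This bound times $\nu_m$ tends to infinity. Consequently, with probability tending to one,

**(i)** layer $m$ has exactly one nonblank report, and it equals $Q_m$.

For the reference output $Y_0$, list the indices with $\sigma_m(q)\ge n\sqrt v-n^{2/3}$. By (14), the expected number of false indices in the list is at most

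$$\exp\big(n(\hat k_m-\hat c_m)-n^{4/5}+O(n^{2/3})\big).$$

Together with (15), this shows that with probability tending to one,

**(ii)** the list contains $Q_m$ and has at most $e^{n(\hat k_m-\hat c_m)}$ members.

*Costs.* Fix deterministic codebooks for which (i) and (ii) hold in all layers with probability tending to one. Let $E_m$ be the vector of reports of layer $m$. It is determined by the position and the value of its nonblank entry, if there is one. The position takes at most $\nu_m+1$ values. Fano's inequality and its list version give

$$H(E_m|Q_m)\le n\hat h_m+o(n),\qquad H(Q_m|E_m)=o(n),$$

$$H(Q_m|Q_{<m},Y_0)\le n(\hat k_m-\hat c_m)+o(n).$$

By the chain rule, the helpers of layer $m$ have total cost at most

$$H(E_m|Q_{<m},Y_0)\le H(Q_m|Q_{<m},Y_0)+H(E_m|Q_m).$$

This proves property 2. The description $Q_m$ costs at most $H(Q_m|E_m)$, which proves property 3. Property 1 holds by construction. ∎

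*Proof of Theorem 3.* Assign types to the layers along a fixed sequence in which type $l$ has limiting frequency $\alpha_l$. The expressions (11) give Riemann sums on $[0,P]$, and

$$\int_0^P\frac{s\,dV}{2(1+sV)}=\mathsf C(sP),\qquad\int_0^P\frac{dV}{(1+sV)^2}=\frac P{1+sP}.$$

Hence, as $M\to\infty$, the sums of $\hat k_m$, $\hat h_m$ and $\hat c_m$ over the layers of type $l$ tend to $\alpha_lk_l$, $\alpha_lh_l$ and $\alpha_l\mathsf C(\gamma_1P)$, respectively.

Let $R$ satisfy (9). Take $M$ large and then $n$ large in Lemma 4. The helpers of type $l$ then have total cost less than $nR_l$. Also, $n\sum_lR_l$ plus the cost of the remaining descriptions is less than $\log|\mathcal Q|$. Distributing the slack gives numbers $\eta_a$ as in Lemma 3. ∎

**Remark 2.** The quantities (8) satisfy

$$k_l=\mathsf C(sP)+\frac{\gamma_lh_l}{s-\gamma_l}.$$

The coefficient $\gamma_l/(s-\gamma_l)$ is the excess over one of the coefficient in (4), with $\rho^2=\gamma_l/s$. The code thus converts information about the noise into rate at the same price as the converse. This is why the bounds meet below.

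## V. Applications to Capacity Regions

### A. The Region at High Power

For a probability vector $w$, put

$$R^*(w,P)=\max\{r:rw\in\mathcal C(P)\},\qquad \bar\gamma=\sum_lw_l\gamma_l.$$

The function $R^*(\cdot,P)$ determines $\mathcal C(P)$. The following is our main result.

**Theorem 4.** *Fix $\gamma_1,\dots,\gamma_L$. As $P\to\infty$, uniformly in $w$,*

$$R^*(w,P)=\frac12\log\big(e\bar\gamma P\log P\big)+O\Big(\frac{\log\log P}{\log P}\Big). \tag{16}$$

*Proof.* Put $\ell=\log P$ and $\Lambda=\gamma_L/\gamma_1$. All constants below depend only on the gains, and $P$ is large.

Theorem 2 with $s=\bar\gamma\ell$ gives

$$(1-1/\ell)R^*\le\mathsf C(\bar\gamma\ell P)=\frac\ell2+\frac12\log(\bar\gamma\ell)+O(1/P).$$

Dividing by $1-1/\ell$ gives the upper bound in (16).

For the lower bound, first suppose that all $w_l$ are positive. In Theorem 3 take

$$s=\bar\gamma(\ell-2\Lambda\log\ell),\qquad\alpha_l=w_l\gamma_l/\bar\gamma.$$

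By (8), every $k_l$ equals $\frac12\log(e\bar\gamma\ell P)+O(\log\ell/\ell)$. Also,

$$h_l\le\frac s{2\gamma_l},\qquad k_l-\mathsf C(\gamma_1P)\le\frac12\log\frac s{\gamma_1}+\frac12\le\frac12\log(e\Lambda\ell).$$

For $\ell>e\Lambda$ it follows that

$$\alpha_l\big(k_l+h_l-\mathsf C(\gamma_1P)\big)\le w_l\Big[\frac\ell2-\Lambda\log\ell+\frac\Lambda2\log(e\Lambda\ell)\Big]<\frac{w_l\ell}2.$$

Thus $rw$ satisfies (9) whenever $\ell/2\le r<\sum_l\alpha_lk_l$. This interval is nonempty for large $P$, so $R^*\ge\sum_l\alpha_lk_l$. The estimates are uniform in $w$ and $\mathcal C(P)$ is closed, so the bound extends to vectors with zero entries. ∎

### B. Equal Gains at Every Power

Let $L=1$ and $\gamma_1=1$, and write $\mathcal C(P)=[0,C_\infty(P)]$. Thus $C_\infty(P)$ is the limit of the feedback sum capacity as the number of receivers grows.

**Theorem 5.** *For every $P>0$,*

$$\min_{s>1}\Big[\mathsf C(sP)+\frac{\mathsf C(P)}{s-1}\Big]\le C_\infty(P)\le\min_{s>1}\Big[\mathsf C(sP)+\frac{\mathsf C(sP)}{s-1}\Big]. \tag{17}$$

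*The two bounds differ by at most $1/4$ nat.*

*Proof.* The upper bound is (5). Write $k(s)$ and $h(s)$ for the quantities (8). The function $h$ increases from $0$ to $\infty$ on $(1,\infty)$, so $h(s_*)=\mathsf C(P)$ for a unique $s_*$. For $s<s_*$, Theorem 3 gives $C_\infty(P)\ge k(s)$. Letting $s\uparrow s_*$ yields

$$C_\infty(P)\ge\mathsf C(s_*P)+\frac{\mathsf C(P)}{s_*-1}.$$

This is the minimum on the left of (17), because the expression minimized there has derivative $(h(s)-\mathsf C(P))/(s-1)^2$.

To bound the gap, put $y=P/(1+P)$ and $z=(s_*-1)y$. The equation for $s_*$ becomes

$$\frac{z^2}{1+z}=-y\log(1-y). \tag{18}$$

Evaluating the upper bound at $s_*$ shows that the gap is at most

$$\frac{y\log(1+z)}{2z}\le\frac y{2\sqrt{1+z}}.$$

It suffices to show that $z\ge4y^2-1$. This is clear for $y\le1/2$. For $1/2<y<1$,

$$\frac{(4y^2-1)^2}{4y^3}=\frac{2y-1}4\Big(2-\frac1y\Big)\Big(2+\frac1y\Big)^2\le\frac94(2y-1)\le1+\log\frac92-\frac92(1-y)\le-\log(1-y).$$

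The first inequality holds because $(2-t)(2+t)^2$ decreases on $[1,2]$. The second uses $\log(9/2)>5/4$, and the last uses $\log t\le t-1$. Since $z^2/(1+z)$ is increasing, (18) gives the claim. ∎

We record two observations.

**(O1)** For $N$ receivers of unit gain, the linear feedback sum capacity is $R=\frac12\log(1+P\phi)$, where $\phi\in[1,N]$ solves

$$(1+P\phi)^{N-1}=\big(1+P\phi(N-\phi)/N\big)^N;$$

see [5, Thm. 2] and [6]. Eliminating $\phi$ gives

$$P=\frac{4\sinh^2R}{N(1-e^{-2R/N})}.$$

The supremum of $R$ over $N$ therefore solves $P=2\sinh^2R/R$, and equals $\frac12\log(P\log P)+o(1)$. By Theorem 4, the loss from restricting the team to linear feedback tends to exactly half a nat as $P\to\infty$.

**(O2)** As $P\to0$, the bounds in (17) are asymptotic to $3P/2$ and $2P$. They do not meet at low power.

### C. Arbitrary Gains and Continuous Time

Define

$$\mathcal S(P)=\Big\{R\ge0:\ \sum_{j\le l}R_j\le\mathsf C(\gamma_lP)\ \text{ for all }l\Big\}.$$

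Let $\mathcal S^c(P)$ be the same region with $\gamma_lP/2$ in place of $\mathsf C(\gamma_lP)$. The region $\mathcal S(P)$ is Sato's outer bound [20] for the channel without feedback. For discrete memoryless channels, Yao and Jafar [21] show that Sato's region is achieved with non-signaling assistance. In a large Gaussian population, feedback suffices to achieve it.

Without feedback, the continuous-time capacity region is the simplex [11]

$$\mathcal C^c_0(P)=\Big\{R\ge0:\sum_lR_l/\gamma_l\le P/2\Big\}.$$

Let $F$ be the least number such that $\mathcal C^c(P)\subset F\,\mathcal C_0^c(P)$.

**Theorem 6.** *For all gains and all $P>0$,*

$$\mathcal S(P)\subset\mathcal C(P)\subset4\mathcal S(P),\qquad\mathcal S^c(P)\subset\mathcal C^c(P)\subset4\mathcal S^c(P). \tag{19}$$

*Consequently, with $\gamma_0=0$,*

$$D\le F\le4D,\qquad D=\sum_{l=1}^L\Big(1-\frac{\gamma_{l-1}}{\gamma_l}\Big).$$

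*In particular, $F\ge(L+1)/2$ when $\gamma_l=2^l$.*

*Proof.* In the nested model, take one receiver of each type, and let each know the messages of all stronger receivers. Use a single random Gaussian codebook indexed by the entire message vector, as in broadcasting with receiver side information [22]. The receiver of type $l$ searches a subcode of rate $\sum_{j\le l}R_j$. It decodes reliably when this rate is below $\mathsf C(\gamma_lP)$. Theorem 1 now gives $\mathcal S(P)\subset\mathcal C(P)$.

Holding the input of (2) constant on intervals of length $\Delta$ shows that $\Delta^{-1}\mathcal C(P\Delta)\subset\mathcal C^c(P)$. Letting $\Delta\to0$ gives $\mathcal S^c(P)\subset\mathcal C^c(P)$.

For the outer inclusions, take $s=2\gamma_l$ in Theorem 2. Then

$$\sum_{j\le l}R_j\le2\mathsf C(2\gamma_lP)\le4\mathsf C(\gamma_lP),$$

and the corresponding continuous-time bound is $2\gamma_lP$.

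Finally, $F$ is the maximum of $(2/P)\sum_lR_l/\gamma_l$ over $\mathcal C^c(P)$. Summation by parts shows that the maximum of this function over $\mathcal S^c(P)$ is attained at $R_l=(\gamma_l-\gamma_{l-1})P/2$, where its value is $D$. ∎

## VI. Conclusions and Future Work

With an unrestricted number of receivers and fixed gains, we have found the feedback capacity region of the Gaussian broadcast channel up to an error that vanishes at high power. At every power we have found it within a factor of four. The codes rely on Theorem 1: a large team can reach a nested information structure through the channel itself, at no cost in rate.

Three questions remain open.

**(F1)** What is $C_\infty(P)$ at finite power? In (17), the code conveys information about the noise at rate $\mathsf C(P)$, whereas the converse allows $\mathsf C(sP)$.

**(F2)** How many receivers are needed to approach (16)? Theorem 2 holds for every population, but the pools in Theorem 1 are far too large for practical use.

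**(F3)** How much of the gain survives when the feedback is noisy or has limited total rate?
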